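\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}_\beta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf A Necessary and Sufficient Monotonicity Condition for Lipschitz Well-Posedness of Forward-Backward Stochastic Systems with Jumps on Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We study fully coupled forward-backward stochastic systems with jumps on $[0,\infty)$, in any dimension. The coefficients are continuously differentiable with bounded derivatives, and depend on time and chance only through a control with convex domain. Such a system is called well posed if every initial state and forcing term give a unique solution in an exponentially weighted $L^2$ space, and the solution is Lipschitz in these data, uniformly in the control. We prove that well-posedness is equivalent to a pointwise monotonicity inequality in which the usual bilinear form is replaced by a saddle-shaped function, together with a range condition that is automatic for finitely many jump marks. The admissible weights form an open interval. For linear equations with constant coefficients the function can be taken quadratic, and an algebraic Riccati equation gives the interval exactly. For nonlinear equations quadratic forms do not suffice. As an application we obtain a small-gain theorem for systems with additive noise and drifts depending only on the two states. Its sharp constant in a Brownian filtration is $1/2$, whereas $1$ is allowed without noise.

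\section{Introduction}

A control problem for a {\it forward-backward stochastic differential equation} (FBSDE for short) can be posed only after the equation is known to be solvable. On a finite horizon there are three classical approaches. Antonelli \cite{An93} and Pardoux and Tang \cite{PT99} used contraction mappings. Ma et al.\ \cite{MPY94} treated nondegenerate Markovian systems through parabolic equations. Hu and Peng \cite{HP95} and Peng and Wu \cite{PW99} introduced monotonicity conditions and the method of continuation, which Yong \cite{Yo97} extended to general quadratic forms, called bridges. Later Ma et al.\ \cite{MWZZ15} developed a common framework based on decoupling fields, mainly for scalar equations. For certain linear equations, necessary and sufficient conditions and the relation with Riccati equations are due to Yong \cite{Yo99}.

On an infinite horizon, the terminal condition is replaced by square integrability against a weight $e^{-\beta t}$. Peng and Shi \cite{PS00} solved such equations under a monotonicity condition, Yin \cite{Yi08} used a contraction, and Yu \cite{Yu17} added jumps. Shi and Zhao \cite{SZ20} enlarged the solution spaces, and Wei and Yu \cite{WY21} introduced a domination-monotonicity condition. Recently Chen and Zhang \cite{CZ26} gave a spectral condition for coupled difference equations, and Luo et al.\ \cite{LWW26} studied decoupled equations with jumps and nonzero terminal values. These conditions are sufficient ones. Exact criteria are known for linear discrete-time models in economics: the eigenvalue count of Blanchard and Kahn \cite{BK80}, and the mean-square criteria of Farmer et al.\ \cite{FWZ09} and Cho \cite{Ch21} under Markov switching.

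Our starting point is the work of Zheng and Shi \cite{ZS22} on discounted control of partially observed forward-backward systems with jumps. They impose separate inequalities on $\beta$ for the forward, backward and adjoint equations, and they compare solvability in smaller and larger weighted spaces. This raises two questions. Exactly which systems are well posed, and for which weights?

We answer both questions for continuously differentiable coefficients with bounded derivatives, depending on time and chance only through a control with convex domain. Throughout, well-posedness includes Lipschitz dependence on the data, uniformly in the control. The main results are the following.

(1) A system is well posed if and only if it has a \emph{monotonicity function} (Theorem \ref{main}). This is a deterministic function of $(x,y)$ that satisfies a pointwise inequality, two sign conditions and a range condition. There is no restriction on the dimensions or on the strength of the coupling. The diffusion and jump coefficients may be degenerate and may depend on the martingale integrands. We know of no earlier characterization of this kind for nonlinear coupled systems.

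(2) For linear equations with constant coefficients, unique solvability for all data is equivalent to the existence of a quadratic monotonicity function. It is also equivalent to the existence of a doubly stabilizing solution of an algebraic Riccati equation, which gives the exact range of $\beta$ (Theorem \ref{linear}). The closest earlier result is the pair of spectral radius conditions in \cite{Ch21}. For nonlinear systems the admissible weights still form an open interval (Theorem \ref{interval}).

(3) Suppose that the noise is additive and the drifts do not depend on the martingale integrands. If each component is dissipative whenever it dominates the other, and the product of the two gains is at most $1/2$, then the system is well posed, however large its Lipschitz constants are (Theorem \ref{gain}). No quadratic form can prove this. The necessity half of (1) shows that $1/2$ is sharp in the presence of a Brownian motion (Theorem \ref{sharp}).

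Several ideas are borrowed. The monotonicity function is a smoothed version of an available storage in the sense of Willems \cite{Wi72}. It resembles the converse Lyapunov functions for switched systems in \cite{MP89,DM99} and the special functions of Burkholder \cite{Bu91}. Smoothing over a matrix group appears in \cite{DM99}, and auxiliary control problems were used for FBSDEs by Ma and Yong \cite{MY95}. The last step of the existence proof is Ekeland's argument \cite{Ek11}.

Section 2 formulates the problem. Section 3 contains the estimates, the study of the linearized equations and the characterization. Section 4 compares it with the known conditions and proves the small-gain theorem. Two proofs are deferred to the Appendix.

\section{Problem formulation and preliminaries}

Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure whose intensity $\nu$ is $\sigma$-finite on a Polish space $\mathcal E$, and let $\tilde N$ be the compensated measure. The filtration $(\mathcal F_t)$ is their augmented natural filtration. The \emph{noise-free case} $d=0$, $\nu=0$ is allowed. Put $\HH^k=(\R^k)^d\times L^2(\nu;\R^k)$, on which matrices act componentwise. For $\zeta=(\zeta_1,\dots,\zeta_d,\zeta(\cdot))\in\HH^k$ write
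\[
\zeta\,dM_t=\sum_{j=1}^d\zeta_j\,dW^j_t+\int_{\mathcal E}\zeta(e)\tilde N(de,dt),\qquad \zeta M_t=\int_0^t\zeta\,dM_s .
\]
The letters $C$ and $c$ denote positive constants that may change from line to line.

Let $n,m\ge1$ and $\TT=\R^n\times\R^m\times\HH^m$. With $\Theta_t=(x_{t-},y_{t-},z_t)\in\TT$, the system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx_t&=[b(\Theta_t,u_t)+\phi_t]\,dt+[\sigma(\Theta_t,u_t)+\psi_t]\,dM_t,\qquad x_0\in\R^n\text{ given},\\
-dy_t&=[g(\Theta_t,u_t)+\chi_t]\,dt-z_t\,dM_t,\qquad t\in[0,\infty).
\end{aligned}\right.
\end{equation}
The control $u$ is any predictable process with values in a nonempty convex subset $U$ of a Euclidean space. If $U$ is a point, \eqref{sys} is a single autonomous equation. The \emph{data} are $x_0$ and $\varphi=(\phi,\psi,\chi)$. We write $F=(b,\sigma,g)$ and always assume the following.

\medskip
{\bf (H)} The map $F:\TT\times U\to\R^n\times\HH^n\times\R^m$ is Fr\'echet differentiable in its first argument. The derivative $DF$ is bounded and jointly continuous in operator norm, and $F(0,u)=0$.
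\medskip

The last requirement is a normalization, since $F(0,u_t)$ can be moved into $\varphi$ whenever it has the integrability required of the data.

\begin{definition}
For $\beta\in\R$, let $L^2_\beta$ denote the predictable processes with
\[
\|v\|^2:=\E\int_0^\infty e^{-\beta t}|v_t|^2dt<\infty .
\]
For a process $w=(x,y)$ of the form $w_t=w_0+\int_0^t\dot w_s\,ds+\int_0^t\zeta_s\,dM_s$, with $\dot w=(\dot x,\dot y)$ and $\zeta=(\zeta^x,z)$, put
\[
\Theta=(x_-,y_-,z),\qquad \partial w=(\dot x,\zeta^x,-\dot y),\qquad
\|w\|_\X^2=|w_0|^2+\|\Theta\|^2+\|\partial w\|^2 .
\]
The processes with $\|w\|_\X<\infty$ form a Hilbert space $\X_\beta$. The data space is $\Y_\beta=\R^n\times L^2_\beta$. On a finite interval $[0,T]$ we write $\X^T$ and $\|\cdot\|_T$.
\end{definition}

System \eqref{sys} now reads $\Phi_u(w)=(x_0,\varphi)$, where $\Phi_u(w):=(x_0,\partial w-F(\Theta,u))$.

\begin{definition}
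The system is \emph{well posed at $\beta$} if $\Phi_u:\X_\beta\to\Y_\beta$ is bijective for every control $u$, and the inverses have a common Lipschitz constant.
\end{definition}

For $a=(\bar\theta,u)\in\TT\times U$ and $\theta\in\TT$, put
\[
G(a,\theta)=F(\bar\theta+\theta,u)-F(\bar\theta,u),\qquad G^0(a,\theta)=DF(a)\theta .
\]
Fix any $u_*\in U$, and let $a_*=(0,u_*)$ and $K=DF(a_*)$. The blocks of $K$ are denoted by $b_x,b_y,b_z$, $\sigma_x,\sigma_y,\sigma_z$ and $g_x,g_y,g_z$.

Let $\mathcal V$ be the class of functions $V\in C^1(\R^{n+m})\cap C^2(\R^{n+m}\setminus\{0\})$ with $V(0)=0$, $DV(0)=0$ and $D^2V$ bounded. We use the convention $D^2V(0)=0$. For $\theta=(w,z)\in\TT$ and $q=(q^1,q^2,q^3)\in\R^n\times\HH^n\times\R^m$, put $\zeta=(q^2,z)$ and
\begin{align*}
\LL V(\theta,q)={}&-\beta V(w)+\la DV(w),(q^1,-q^3)\ra+\frac12\sum_{j=1}^d\la D^2V(w)\zeta_j,\zeta_j\ra\\
&+\int_{\mathcal E}\big[V(w+\zeta(e))-V(w)-\la DV(w),\zeta(e)\ra\big]\nu(de).
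\end{align*}

\begin{definition}
A function $V\in\mathcal V$ is a \emph{monotonicity function at $\beta$} if the following hold.

{\bf (M1)} $\LL V(\theta,G(a,\theta))\le-|\theta|^2$ for all $a\in\TT\times U$ and all $\theta=(w,z)$ with $w\ne0$.

{\bf (M2)} $V(0,y)\le0$ for all $y$.

{\bf (M3)} There is $P\in\R^{m\times n}$ such that $V(x,Px)\ge0$ for all $x$ near $0$, and $I-P\sigma_z$ maps $\HH^m$ onto itself.
\end{definition}

\begin{remark}\label{compact}
The other requirements force $I-P\sigma_z$ to be injective; see \eqref{below} with $T=0$. By the Fredholm alternative, the range condition in (M3) can therefore be omitted when $\sigma_z$ is compact. This covers systems without jumps, finite mark spaces, and coefficients that see the jump integrand through finitely many linear functionals, as in \cite{ZS22}.
\end{remark}

The next lemma is proved in the Appendix.

\begin{lemma}\label{ito}
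Let $V\in\mathcal V$ and $w\in\X^T$. The Brownian components of $\zeta$ vanish a.e.\ on $\{w=0\}$, and
\begin{equation}\label{itof}
e^{-\beta T}\E V(w_T)=V(w_0)+\E\int_0^Te^{-\beta t}\LL V(\Theta_t,\partial w_t)\,dt .
\end{equation}
If $w\in\X_\beta$, then
\begin{equation}\label{trace}
\lim_{t\to\infty}e^{-\beta t}\E|w_t|^2=0,\qquad
\sup_{t\ge0}e^{-\beta t}\E|w_t|^2\le C(\|\Theta\|^2+\|\partial w\|^2).
\end{equation}
\end{lemma}

We also need some algebra for the linear equation $\partial w=K\Theta+\varphi$. Let $\mathcal O$ be the open set of matrices $P$ for which $J_P=(I-P\sigma_z)^{-1}$ exists. For $P\in\mathcal O$ define
\begin{align*}
Q_P&=J_PP(\sigma_x+\sigma_yP),&\mathcal R(P)&=PA_P+g_x+g_yP+g_zQ_P,\\
A_P&=b_x+b_yP+b_zQ_P,&C_P&=\sigma_x+\sigma_yP+\sigma_zQ_P,\\
B_P&=g_y+Pb_y+D_PP\sigma_y,&D_P&=(g_z+Pb_z)J_P .
\end{align*}

\begin{lemma}\label{change}
Let $P=P_t$ be a deterministic $C^1$ path in $\mathcal O$. Put $r=y-Px$, $\rho=z-P\zeta^x$ and $k=J_P(P\sigma_yr+P\psi+\rho)$. Then $\partial w=K\Theta+\varphi$ is equivalent to
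\begin{align}
-dr&=\big[(\dot P+\mathcal R(P))x+B_Pr+D_P\rho+\chi+P\phi+D_PP\psi\big]dt-\rho\,dM,\label{back}\\
dx&=[A_Px+b_yr+b_zk+\phi]\,dt+[C_Px+\sigma_yr+\sigma_zk+\psi]\,dM.\label{forw}
\end{align}
\end{lemma}

\begin{proof}
Insert $\zeta^x=\sigma_xx+\sigma_yy+\sigma_zz+\psi$ into $z=P\zeta^x+\rho$. This gives $z=Q_Px+k$. The integrand in \eqref{forw} gives the same identity, because $PC_P=Q_P$. In both directions it remains to substitute $y=Px+r$ and $z=Q_Px+k$.
\end{proof}

If $\dot P+\mathcal R(P)=0$, the system is triangular. On $[0,T]$, the linear backward equation \eqref{back} with $r_T=0$ then has a unique square integrable solution for all square integrable data \cite{TL94,BBP97}, and \eqref{forw} is solved afterwards.

Finally, consider $dx=Ax\,dt+\Sigma x\,dM$. Let $\mu(A,\Sigma)$ be the largest real part of an eigenvalue of the operator $\mathcal TX=A^\top X+XA+\Sigma^*X\Sigma$ on symmetric matrices. Since $\E\la Xx_t,x_t\ra=\la(e^{t\mathcal T}X)x_0,x_0\ra$, all solutions lie in $L^2_\beta$ if and only if $\mu(A,\Sigma)<\beta$. In that case
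\begin{equation}\label{lyap}
X=\int_0^\infty e^{-\beta t}e^{t\mathcal T}I\,dt\quad\text{is positive definite and}\quad \mathcal TX-\beta X=-I .
\end{equation}
It\^o's formula for $e^{-\beta t}\la Xx,x\ra$ then shows that the solutions remain in $L^2_\beta$ when terms from $L^2_\beta$ are added to both coefficients.

\section{Characterization of well-posedness}

\subsection{Energy estimates}

Both directions of the proof pass through the inequality
\begin{equation}\label{E}
\|w\|_\X^2\le\kappa\big(|x_0|^2+\|\partial w-G(a,\Theta)\|^2\big)
\quad\text{for all $w\in\X_\beta$ and all predictable $a$.}
\end{equation}
Apply it to $\lambda w$, divide by $\lambda^2$ and let $\lambda\to0$. By dominated convergence, \eqref{E} implies the same inequality with $G^0$ in place of $G$. In other words, it implies that the linear operators
\[
\A_aw=(x_0,\partial w-DF(a)\Theta)
\]
from $\X_\beta$ to $\Y_\beta$ are bounded below, uniformly in $a$.

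\begin{lemma}\label{energy}
Suppose that there is a monotonicity function at $\beta$, and let $P$ be as in (M3). Then \eqref{E} holds for some $\kappa$. Moreover, with $C$ independent of $T$,
\begin{equation}\label{ET}
|y_0|^2+\|\Theta\|_T^2\le C\big(|x_0|^2+\|\partial w-K\Theta\|_T^2\big)
\quad\text{for all $w\in\X^T$ with $y_T=Px_T$.}
\end{equation}
The range condition in (M3) is not needed here.
\end{lemma}

\begin{proof}
For small $\epsilon>0$, the function $2V-\epsilon|y-Px|^2$ still satisfies (M1) and (M3). So we may assume $V(0,y)\le-\epsilon|y|^2$. Since $|DV(w)|\le C|w|$, this gives $V(x,y)\le C|x|^2-c|y|^2$.

The gradient of $V$ is Lipschitz and $|G(a,\theta)|\le C|\theta|$. Hence, with $e=q-G(a,\theta)$,
\[
|\LL V(\theta,q)-\LL V(\theta,G(a,\theta))|\le C(|\theta||e|+|e|^2).
\]
By (M1), for $w\neq0$,
\[
\LL V(\theta,q)\le-\tfrac12|\theta|^2+C|q-G(a,\theta)|^2 .
\]
If the Brownian components of $(q^2,z)$ vanish, both sides are continuous at $w=0$, so the inequality holds there too. Lemma \ref{ito} now gives
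\begin{equation}\label{basic}
e^{-\beta T}\E V(w_T)+c|y_0|^2+\tfrac12\|\Theta\|_T^2\le C|x_0|^2+C\|\partial w-G(a,\Theta)\|_T^2 .
\end{equation}
Let $T\to\infty$ and use \eqref{trace}. Since $\|\partial w\|\le\|\partial w-G(a,\Theta)\|+C\|\Theta\|$, we obtain \eqref{E}.

For \eqref{ET}, apply \eqref{basic} to $\lambda w$ with $a=a_*$, divide by $\lambda^2$ and let $\lambda\to0$. By (M3), the bound $V\ge-C|w|^2$ and Fatou's lemma, $\liminf\lambda^{-2}\E V(\lambda w_T)\ge0$.
\end{proof}

Well-posedness implies the same estimate. The reason is that forcing terms can steer a reference solution arbitrarily. This is also why a monotonicity function needs to depend only on the difference of two solutions.

\begin{lemma}\label{free}
If the system is well posed at $\beta$, then \eqref{E} holds for some $\kappa$.
\end{lemma}

\begin{proof}
Let $a=(\bar\Theta,u)$. If $\bar\Theta$ comes from some $\bar w\in\X_\beta$, then \eqref{E} is the Lipschitz estimate for the pair $\bar w+w$, $\bar w$.

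Next let $\bar\Theta=(v,\bar z)\in L^2_\beta$ be arbitrary. For large $j$, solve
\[
d\bar w^j=j(v-\bar w^j)\,dt+(0,\bar z)\,dM,\qquad \bar w^j_0=0 .
\]
Then $\bar w^j\in\X_\beta$. It is the sum of the convolution of $v$ with the approximate identity $je^{-jt}$ and a stochastic convolution of squared norm $\|\bar z\|^2/(2j+\beta)$. Hence $(\bar w^j,\bar z)\to\bar\Theta$ in $L^2_\beta$, and a.e.\ along a subsequence.

Since $|G(a,\Theta)|\le C|\Theta|$, inequality \eqref{E} is preserved under a.e.\ convergence of $a$. So it holds for $\bar\Theta\in L^2_\beta$, and by truncation for every predictable $\bar\Theta$.
\end{proof}

\subsection{Linearized equations and the Riccati equation}

We use two devices, each of them twice. The first is a test process. Given $\Pi\in\R^{m\times n}$, $z\in\HH^m$ and a small $h>0$, put $z'=\Pi\sigma_zz$ and
\begin{equation}\label{test}
x_t=t\,b_zz'+(\sigma_zz)M_t,\qquad y_t=h\,\Pi b_zz'+(h-t)g_zz'+z'M_t,\qquad 0\le t\le h .
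\end{equation}
Then $x_0=0$, $y_h=\Pi x_h$ and $\E|w_t|^2=O(h)$. Moreover $\partial w-K\Theta=(0,\sigma_z(z-z'),0)+O(|w|)$. Consequently
\begin{equation}\label{testnorm}
\|\Theta\|_h^2=h|z'|^2+o(h),\qquad \|\partial w-K\Theta\|_h^2=h|\sigma_z(z-z')|^2+o(h).
\end{equation}

The second is a fact about weak limits. Suppose that $K^j$ are uniformly bounded predictable operators converging a.e.\ in norm to $K^\infty$. Then
\begin{equation}\label{weak}
\Theta^j\rightharpoonup\Theta\ \text{ in }L^2_\beta\quad\Longrightarrow\quad K^j\Theta^j\rightharpoonup K^\infty\Theta\ \text{ in }L^2_\beta ,
\end{equation}
because $(K^j)^*v\to(K^\infty)^*v$ strongly for each $v\in L^2_\beta$.

\begin{lemma}\label{onto}
If there is a monotonicity function at $\beta$, then $\A_a$ is bijective for every predictable $a$.
\end{lemma}

\begin{proof}
By Lemma \ref{energy}, the operators $\A_a$ are uniformly bounded below. We prove surjectivity.

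\emph{Step 1: the Riccati flow.} Consider $\Pi'=\mathcal R(\Pi)$ with $\Pi(0)=P$. Let $T=0$, or let $T>0$ be a time up to which a solution exists in $\mathcal O$. Use Lemma \ref{change} with $P_t=\Pi(T-t)$ and $r=0$. It shows that from every point of the graph of $\Pi(T)$ there starts an unforced solution of the linear equation that lies on the graph of $P$ at time $T$. For $T=0$ this is trivial. By \eqref{ET}, $|\Pi(T)|\le C$.

Now run \eqref{test} with $\Pi=\Pi(T)$, and continue on $[h,h+T]$ by such an unforced solution. By \eqref{ET} and \eqref{testnorm}, letting $h\to0$, we get $|z'|\le C|z-z'|$. Therefore
\begin{equation}\label{below}
|z|\le C\,|(I-\Pi(T)\sigma_z)z|,\qquad z\in\HH^m,
\end{equation}
with $C$ independent of $T$.

For $T=0$, this and (M3) give $P\in\mathcal O$. Since $\mathcal R$ is smooth on $\mathcal O$, the flow exists locally. The two bounds keep it in a compact subset of $\mathcal O$, so it exists for all times.

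\emph{Step 2: the case $a=a_*$.} Fix $(x_0,\varphi)\in\Y_\beta$. By Step 1 and Lemma \ref{change}, for every $T$ the linear equation has a solution $w\in\X^T$ with $y_T=Px_T$. By \eqref{ET}, $\|\Theta\|_T$ is bounded independently of $T$. For large $T$, choose $[j,j+1]\subset[T/2,T]$ with
\[
\E\int_j^{j+1}e^{-\beta t}|w_t|^2dt\le C/T .
\]
Let $\tau$ equal $1$ before $j$, equal $0$ after $j+1$, and be linear in between. Then $\tau w\in\X_\beta$, and
\[
\A_{a_*}(\tau w)=\big(x_0,\ \tau\varphi+\dot\tau\,(x,0,-y)\big)\longrightarrow(x_0,\varphi)\qquad\text{as }T\to\infty .
\]
The range of $\A_{a_*}$ is closed, so it is all of $\Y_\beta$.

\emph{Step 3: general $a$.} Suppose first that $a$ takes finitely many values. Then $\lambda\mapsto\A_{a_*+\lambda(a-a_*)}$, $0\le\lambda\le1$, is norm continuous and uniformly bounded below. Finitely many Neumann series carry invertibility from $\lambda=0$ to $\lambda=1$.

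An arbitrary $a$ is a pointwise limit of such processes $a^j$, because $\TT\times U$ is separable. The elements $\A_{a^j}^{-1}(x_0,\varphi)$ are bounded in $\X_\beta$. By \eqref{weak}, any weak limit point $w$ satisfies $\A_aw=(x_0,\varphi)$.
\end{proof}

\begin{lemma}\label{riccati}
Suppose that $\A_{a_*}$ is bijective. Define $P$ by $y_0=Px_0$ for the solutions with $\varphi=0$. Then
\begin{equation}\label{BK}
P\in\mathcal O,\qquad \mathcal R(P)=0,\qquad \mu(A_P,C_P)<\beta<-\mu(B_P^\top,D_P^*).
\end{equation}
\end{lemma}

\begin{proof}
The inverse of $\A_{a_*}$ is bounded, by the open mapping theorem.

\emph{Step 1.} Let $w$ have finite norm on $[h,\infty)$ and satisfy $\partial w=K\Theta$ there. We claim that $y_h=Px_h$.

Let $\mathcal G$ be generated by the increments of $(W,N)$ after $h$, and let $\eta$ be bounded and $\mathcal F_h$-measurable. As $\mathcal F_h$ is independent of $\mathcal G$, conditioning on $\mathcal G$ commutes with time integrals and stochastic integrals over $(h,h+t]$. Thus $\E[\eta w_{h+t}\mid\mathcal G]$ is an unforced solution of finite norm for the shifted noise, starting from $\E[\eta w_h]$. Hence $\E[\eta(y_h-Px_h)]=0$ for all $\eta$, which proves the claim.

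\emph{Step 2: $P\in\mathcal O$.} Run \eqref{test} with $\Pi=P$, and continue after $h$ by the unforced solution, which is linear in $x_h$. As in \eqref{below}, boundedness of the inverse shows that $I-P\sigma_z$ is bounded below. It remains to show that its range is dense.

Fix $v\in\HH^m$ and put $\tilde w_t=(1+h-t)^+(0,vM_h)$ for $t\ge h$. Let $w$ be the solution with $x_0=0$ and $\varphi=(\partial\tilde w-K\tilde\Theta)\mathbf 1_{(h,\infty)}$. Then $\|w\|_\X^2\le Ch$. By \eqref{trace}, $\E\int_0^h|w|^2dt\le Ch^2$.

Put $r=y-Px$ and $\rho=z-P\zeta^x$. Step 1, applied to $w-\tilde w$, gives $r_h=vM_h$. That is,
\[
\int_0^h(v-\rho_t)\,dM_t=r_0+\int_0^h\dot r_t\,dt .
\]
Taking variances yields $\E\int_0^h|v-\rho|^2dt\le h\,\E\int_0^h|\dot r|^2dt\le Ch^2$. On $[0,h]$ we have $\rho=(I-P\sigma_z)z+O(|w|)$. So the squared distance from $v$ to the range of $I-P\sigma_z$ is at most $Ch$, and hence is zero.

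\emph{Step 3.} By Step 1, unforced solutions have $r=0$, and therefore $\rho=0$. Equation \eqref{back} gives $\mathcal R(P)x_t=0$ a.e., so $\mathcal R(P)=0$ by right continuity at $t=0$. Equation \eqref{forw} shows that all solutions of $dx=A_Px\,dt+C_Px\,dM$ lie in $L^2_\beta$. Thus $\mu(A_P,C_P)<\beta$.

Let $dp=B_P^\top p\,dt+D_P^*p\,dM$. Take $x_0=0$, $\phi=\psi=0$ and $\chi_t=e^{\beta t}p_{t-}\mathbf 1_{[0,T]}(t)$. Solve \eqref{back} with $r=0$ on $[T,\infty)$, and then solve \eqref{forw}. The result lies in $\X_\beta$, so $|r_0|\le C\|\chi\|$. By It\^o's formula for $\la p,r\ra$,
\[
\|\chi\|^2=\E\int_0^Te^{\beta t}|p_t|^2dt=\la p_0,r_0\ra\le C|p_0|\,\|\chi\| .
\]
Letting $T\to\infty$ gives $p\in L^2_{-\beta}$ for every $p_0$. Hence $\mu(B_P^\top,D_P^*)<-\beta$.
\end{proof}

\subsection{Monotonicity functions and the main theorem}

The following lemma converts the integral estimate into a pointwise inequality. Its proof is in the Appendix.

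\begin{lemma}\label{converse}
Assume \eqref{E}, and assume that $\A_{a_*}$ is bijective. Let $\Gamma$ be either $G$ or $G^0$. Then some $V\in\mathcal V$ satisfies (M2), (M3) and
\begin{equation}\label{MG}
\LL V(\theta,\Gamma(a,\theta))\le-|\theta|^2\qquad\text{for all $a$ and all $\theta=(w,z)$ with $w\ne0$.}
\end{equation}
If $\Gamma=G^0$, then $V$ can be taken homogeneous of degree two.
\end{lemma}

\begin{theorem}\label{main}
Assume (H) and let $\beta\in\R$. System \eqref{sys} is well posed at $\beta$ if and only if it has a monotonicity function at $\beta$. If $\sigma(\cdot,u)$ is linear for each $u$, this function can be taken homogeneous of degree two.
\end{theorem}

\begin{proof}
{\bf Sufficiency.} Inequality \eqref{E}, applied to the difference of two solutions, gives uniqueness and the common Lipschitz constant.

For existence, fix $u$ and $f\in\Y_\beta$. The function $\Delta(w)=\|\Phi_u(w)-f\|_{\Y}$ is continuous and nonnegative on $\X_\beta$. By Ekeland's variational principle \cite{Ek74}, for each $\epsilon>0$ there is $w$ such that
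\[
\Delta(w')\ge\Delta(w)-\epsilon\|w'-w\|_\X\qquad\text{for all }w'\in\X_\beta .
\]
Put $a=(\Theta,u)$. By Lemma \ref{onto}, there is $v$ with $\A_av=f-\Phi_u(w)$ and $\|v\|_\X\le\sqrt\kappa\,\Delta(w)$. Dominated convergence gives $\Phi_u(w+\lambda v)=\Phi_u(w)+\lambda\A_av+o(\lambda)$. Hence
\[
\Delta(w+\lambda v)=(1-\lambda)\Delta(w)+o(\lambda)\qquad\text{as }\lambda\downarrow0 .
\]
It follows that $\Delta(w)\le\epsilon\sqrt\kappa\,\Delta(w)$. Choosing $\epsilon\sqrt\kappa<1$ gives $\Phi_u(w)=f$.

{\bf Necessity.} Lemma \ref{free} gives \eqref{E}, so $\A_{a_*}$ is injective. To see that it is onto, fix $f=(x_0,\varphi)$ and put $w^\lambda=\lambda^{-1}\Phi_{u_*}^{-1}(\lambda f)$. This family is bounded in $\X_\beta$, and
\[
\partial w^\lambda-K^\lambda\Theta^\lambda=\varphi,\qquad K^\lambda=\int_0^1DF(s\lambda\Theta^\lambda,u_*)\,ds .
\]
Along some sequence $\lambda\to0$ we have $\lambda\Theta^\lambda\to0$ a.e.\ and $w^\lambda\rightharpoonup w$. By \eqref{weak}, $\A_{a_*}w=f$. Lemma \ref{converse} with $\Gamma=G$ now provides a monotonicity function.

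If $\sigma(\cdot,u)$ is linear, use $\Gamma=G^0$ instead. For $a=(\bar\theta,u)$ we have $G(a,\theta)=\int_0^1DF(\bar\theta+s\theta,u)\theta\,ds$, and the middle component of the integrand does not depend on $s$. Since $\LL V(\theta,q)$ is affine in $(q^1,q^3)$, averaging \eqref{MG} over $s$ gives (M1).
\end{proof}

\begin{remark}
By Lemma \ref{onto}, well-posedness of the state equation already implies that its variational equations along every trajectory are uniquely solvable, with the same weight.
\end{remark}

\begin{theorem}\label{linear}
Let $F(\theta,u)=K\theta$ be linear with constant coefficients, and let $\beta\in\R$. The following are equivalent.

(i) Each datum in $\Y_\beta$ has exactly one solution in $\X_\beta$.

(ii) Some matrix $P$ satisfies \eqref{BK}.

(iii) There is a quadratic monotonicity function at $\beta$.

\noindent The matrix in (ii) is unique and does not depend on $\beta$. Thus the set of admissible weights is either empty or exactly the interval in \eqref{BK}.

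If $\sigma_z$ is compact, (i) holds if and only if some form $\la Hw,w\ra$, with $H$ symmetric, satisfies (M1) and (M2) and has $n$ positive eigenvalues. In that case every such form satisfying (M1) and (M2) has exactly $n$ positive eigenvalues.
\end{theorem}

\begin{proof}
Lemma \ref{riccati} gives (i)$\Rightarrow$(ii), and Theorem \ref{main} gives (iii)$\Rightarrow$(i). Assume (ii). By \eqref{lyap}, there are positive definite $X$ and $Y$ with
\[
A_P^\top X+XA_P+C_P^*XC_P-\beta X=-I,\qquad B_PY+YB_P^\top+D_PYD_P^*+\beta Y=-I .
\]
For $\theta=(x,y,z)$ put $r=y-Px$, $\rho=z-P\sigma(\theta)$ and $p=Y^{-1}r$. Then $|\theta|\le C(|x|+|r|+|\rho|)$. Let $V_1=\la Xx,x\ra$ and $V_2=\la Y^{-1}r,r\ra$. For $w\ne0$, the algebra of Lemma \ref{change} gives
\begin{align*}
\LL V_1(\theta,K\theta)&\le-\tfrac12|x|^2+C(|r|^2+|\rho|^2),\\
\LL V_2(\theta,K\theta)&=|p|^2+|Y^{-1/2}\rho-Y^{1/2}D_P^*p|^2\ge c(|r|^2+|\rho|^2).
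\end{align*}
For large $\Lambda$, a positive multiple of $V_1-\Lambda V_2$ satisfies (M1)--(M3). This proves (iii).

Suppose that $P$ satisfies \eqref{BK} at $\beta$ and $P'$ satisfies it at $\beta'\ge\beta$. Each yields an unforced solution in $\X_{\beta'}$, starting from $(x_0,Px_0)$ and $(x_0,P'x_0)$ respectively. Uniqueness at $\beta'$ gives $P=P'$.

Finally, let $\la Hw,w\ra$ satisfy (M1) and (M2). By (M2), $H$ has at most $n$ positive eigenvalues. If (i) holds, Lemma \ref{ito} along unforced solutions shows that the form is positive definite on the graph of $P$, so $H$ has exactly $n$. Conversely, an $n$-dimensional positive subspace meets $\{x=0\}$ only at the origin, and is therefore a graph. By Remark \ref{compact}, (M3) holds.
\end{proof}

Conditions (M1) and (M2) are linear in $H$. When the mark space is finite, unique solvability is therefore decided by linear matrix inequalities followed by an eigenvalue count.

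The last result of this section concerns the weight for nonlinear systems. Its proof is a direct form of Lipschitz interpolation \cite{Pe70}.

\begin{theorem}\label{interval}
Under (H), the weights at which \eqref{sys} is well posed form an open interval, possibly empty. Two such weights give the same solution for data that are admissible for both.
\end{theorem}

\begin{proof}
If $V$ is a monotonicity function at $\beta$, then $2V$ is one at all nearby weights, because $|V(w)|\le C|w|^2$. This proves openness. Solutions agree because $\X_\beta$ increases with $\beta$.

Let the system be well posed at $\beta_0$ and $\beta_1$, and let $\beta_0<\beta<\beta_1$. Take two data $f,f'\in\Y_{\beta_0}$ with difference $(\hat x_0,\hat\varphi)$. Let $\hat\Theta$ be the difference of their solutions. For an integer $j\ge0$, let $f^j$ have the initial state of $f$, the forcing of $f$ up to time $j$, and the forcing of $f'$ afterwards. Compare $f^j$ with $f'$ at weight $\beta_0$, and with $f$ at weight $\beta_1$. This gives
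\[
\E\int_j^{j+1}|\hat\Theta|^2dt\le Ce^{\beta_0j}\Big(|\hat x_0|^2+\E\int_0^je^{-\beta_0t}|\hat\varphi|^2dt\Big)+Ce^{\beta_1j}\,\E\int_j^\infty e^{-\beta_1t}|\hat\varphi|^2dt .
\]
Multiply by $e^{-\beta j}$ and sum the geometric series. At weight $\beta$ we obtain $\|\hat\Theta\|^2\le C(|\hat x_0|^2+\|\hat\varphi\|^2)$. The equation and \eqref{trace} give the same bound in $\X_\beta$.

Since $\Y_{\beta_0}$ is dense in $\Y_\beta$, existence and the Lipschitz estimate extend to $\Y_\beta$. Uniqueness is inherited from $\beta_1$.
\end{proof}

\section{Comparison with Known Conditions and Conclusion}

The classical methods correspond to particular quadratic functions. For $n=m$, $\beta=0$ and $V$ a positive multiple of $\la x,y\ra$, condition (M1) says that the increments of the coefficients satisfy
\[
\la\hat b,\hat y\ra-\la\hat g,\hat x\ra+\la\hat\sigma,\hat z\ra\le-c|\hat\theta|^2 .
\]
This is the monotonicity condition of \cite{HP95,PS00}. Weak-coupling estimates correspond to $V=c_1|x|^2-c_2|y|^2$, and the bridges of \cite{Yo97} to general quadratic forms.

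Consider the scalar linear case of the decoupled structure in \cite{ZS22}, where $b$ and $\sigma$ depend on $x$ only. Theorem \ref{linear} gives the exact range
\[
2b_x+|\sigma_x|^2<\beta<-2g_y-|g_z|^2 .
\]
Indeed $\mathcal R(P)=(b_x+g_y+g_z\sigma_x)P+g_x$ has a zero whenever this range is nonempty.

We now turn to systems that need a non-quadratic function. The hypothesis below is modelled on the deterministic small-gain condition of \cite{JTP94}.

\begin{theorem}\label{gain}
Assume (H). Suppose that $\sigma=0$, so that noise enters the forward equation only through the data, and that $b$ and $g$ do not depend on $z$. Let $k_1,k_2>0$ and $2\mu_1<\beta<-2\mu_2$. Suppose that all increments $(\hat b,0,\hat g)=G(a,(x,y,0))$ satisfy
\[
\la x,\hat b\ra\le\mu_1|x|^2\ \text{ if }|x|\ge k_1|y|,\qquad
\la y,\hat g\ra\le\mu_2|y|^2\ \text{ if }|y|\ge k_2|x| .
\]
If $k_1k_2\le1/2$, the system is well posed at $\beta$. In the noise-free case, $k_1k_2\le1$ is enough.
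\end{theorem}

\begin{proof}
Since $b$ is Lipschitz, we can decrease $k_1$ slightly at the price of a slight increase in $\mu_1$. So we may assume that $k:=k_1k_2<1/2$, or $k<1$ in the noise-free case. Fix $s_0>k$ obeying the same strict bound. Choose a $C^1$ function $\ell\ge0$ with
\[
\ell=0\text{ on }[0,k],\qquad \ell(s)\ge2s\text{ on }[s_0,1],\qquad \ell(s)=2s\text{ on }[1,\infty),\qquad \int_{s_0}^1\ell(s)\,ds>1 .
\]
If $s_0<1/2$, take $\ell$ nondecreasing. This is possible because $\ell$ can be close to $2$ on $[s_0,1]$ and $2(1-s_0)>1$. Put
\[
v(s)=-1+\int_s^1\ell(t)\,dt,\qquad j(s)=2v(s)+s\ell(s),\qquad V(x,y)=|x|^2\,v\big(k_1|y|/|x|\big).
\]
Write $s=k_1|y|/|x|$. For $s\ge1$ we have $V=-k_1^2|y|^2$, which also defines $V$ at $x=0$. For $s\le k$ we have $V=v(0)|x|^2$, and $v(0)>0$. Thus $V\in\mathcal V$ is homogeneous of degree two and satisfies (M2), and (M3) with $P=0$. Its derivatives are
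\[
D_xV=j(s)\,x,\qquad D_yV=-k_1^2\,\frac{\ell(s)}s\,y .
\]

On $[0,s_0]$ we have $v>0$, so $j>0$. On $[s_0,1]$ we have $v\ge-s^2$, so $j\ge0$. On $[1,\infty)$ we have $j=0$. Hence $j(s)\neq0$ only if $|x|>k_1|y|$, and $\ell(s)\ne0$ only if $|y|>k_2|x|$.

Let $\delta=\min\{\beta/2-\mu_1,-\beta/2-\mu_2\}>0$. By Euler's identity $\la DV,w\ra=2V$ and the hypothesis,
\[
\la DV,(\hat b,-\hat g)\ra-\beta V\le-\delta\Big(j(s)|x|^2+k_1^2\frac{\ell(s)}s|y|^2\Big)\le-c|w|^2 .
\]
The last step holds because the bracket is continuous, homogeneous and positive off the origin.

If $\ell$ is nondecreasing, $v$ is concave and nonincreasing, so $V$ is concave in $y$. The remaining terms of $\LL V$ are then nonpositive. In the noise-free case they are absent. Subtracting $\epsilon|y|^2$ from $V$ contributes $-\epsilon|z|^2+O(\epsilon|w|^2)$. For small $\epsilon$, a multiple of $V-\epsilon|y|^2$ is therefore a monotonicity function, and Theorem \ref{main} applies.
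\end{proof}

\begin{theorem}\label{sharp}
Let $n=m=1$, $\beta=0$ and $0<\gamma<1$. Let $\eta\in C^1(\R)$ satisfy $\eta(0)=0$ and $\eta'(\R)=[1,R]$. Consider the system with
\[
b=-\eta(x-\gamma y),\qquad \sigma=0,\qquad g=-\eta(y-\gamma x).
\]

(i) Each of its constant-coefficient linearizations is well posed. The system itself is well posed if $\gamma^2<1/2$, and for every $\gamma<1$ in the noise-free case.

(ii) If $R$ is large enough, depending on $\gamma$, no quadratic form satisfies (M1).

(iii) If $d\ge1$, $\gamma^2>1/2$ and $R$ is large enough, the system is not well posed. Hence, for $d\ge1$, the constant $1/2$ in Theorem \ref{gain} cannot be increased.
\end{theorem}

\begin{proof}
The linearized drifts are
\begin{equation}\label{frozen}
\dot x=-\alpha_1(x-\gamma y),\qquad \dot y=\alpha_2(y-\gamma x).
\end{equation}
Every pair $(\alpha_1,\alpha_2)\in[1,R]^2$ occurs, because $x-\gamma y$ and $y-\gamma x$ are independent coordinates.

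(i) The matrix of \eqref{frozen} has negative determinant, and its stable eigenvector has the form $(1,P)$. Then $\mathcal R(P)=0$ and $C_P=D_P=0$. The two eigenvalues are $A_P<0$ and $-B_P>0$, so Theorem \ref{linear} applies.

For every $k\in(\gamma,1)$, the nonlinear coefficients satisfy the two increment inequalities of Theorem \ref{gain} with $k_1=k_2=k$ and $\mu_1=\mu_2=\gamma/k-1<0$. This gives the other assertions.

(ii) Suppose that $V$ is homogeneous of degree two and satisfies (M1). By scaling,
\begin{equation}\label{two}
-\alpha_1(x-\gamma y)V_x+\alpha_2(y-\gamma x)V_y<0\qquad\text{for }(x,y)\ne0,\ \alpha_1,\alpha_2\in[1,R].
\end{equation}
Assume that quadratic solutions exist for a sequence $R\to\infty$. Normalize them and pass to a limit $V\ne0$. The choices $(\alpha_1,\alpha_2)=(R,1)$ and $(1,R)$ give $(x-\gamma y)V_x\ge0$ and $(y-\gamma x)V_y\le0$ everywhere. Hence $V_x=c_1(x-\gamma y)$ and $V_y=-c_2(y-\gamma x)$ with $c_1,c_2\ge0$. Equality of the mixed derivatives forces $c_1=c_2=0$, a contradiction.

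(iii) Suppose that the system is well posed. Theorem \ref{main} gives a homogeneous $V$, which satisfies \eqref{two}. Letting a Brownian component of $z$ tend to infinity in (M1) shows that $V_{yy}\le0$. So $v(s)=V(1,s)$ is concave.

The equation $\alpha_2(\gamma-s)=\alpha_1s(1-\gamma s)$ has a root in $(0,\gamma)$. At such a root, $(1,s)$ is an eigenvector of \eqref{frozen} with a negative eigenvalue. Thus \eqref{two} and Euler's identity give $v(s)>0$. Let $s'$ and $s''$ be such roots for $(\alpha_1,\alpha_2)=(R,1)$ and $(1,R)$ respectively. Then $s'\to0$ and $s''\to\gamma$ as $R\to\infty$. By concavity, $v>0$ on $[s',s'']$.

Since $\gamma^2>1/2$, we can fix $s\in(1/\gamma,2\gamma)$. Use \eqref{two} at $(1,s)$ with $(\alpha_1,\alpha_2)=(R,1)$, and note that $V_x=2v-sv'$ there. This gives
\[
2v(s)-(s-\epsilon)v'(s)<0,\qquad \epsilon=\frac{s-\gamma}{R(\gamma s-1)} .
\]
With $t=(s+\epsilon)/2$, concavity yields $v(t)\le v(s)+(t-s)v'(s)<0$. But $t\to s/2\in(0,\gamma)$, so $t\in[s',s'']$ for large $R$. This is a contradiction.
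\end{proof}

\begin{remark}
The constant $1/2$ has a heuristic explanation, which the proofs do not use. When the rates in \eqref{frozen} vary widely, $x$ can follow $\gamma$ times the running maximum of a martingale $y$. Doob's $L^2$ inequality then doubles the effective loop gain $\gamma^2$.
\end{remark}

In conclusion, monotonicity is necessary as well as sufficient for Lipschitz well-posedness under (H), once non-quadratic functions are admitted. The result has three limits. First, many of the known sufficient conditions allow random coefficients that are merely Lipschitz, whereas our existence proof uses differentiability. Second, for nonlinear systems we do not characterize unique solvability without the Lipschitz estimate. Third, we treat $L^2$ spaces only, so the exact weights for the higher moments used in \cite{ZS22} are not determined here.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
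\renewcommand{\theequation}{A.\arabic{equation}}

\emph{Proof of Lemma \ref{ito}.}
The occupation times formula \cite[Chapter IV]{Pr05} gives $\int_0^T\mathbf 1_{\{w^i_{t-}=0\}}\,d\la w^{i,c}\ra_t=0$ for each coordinate $w^i$, where $w^{i,c}$ is its continuous martingale part. This is the first assertion.

Let $V_\epsilon$ be standard mollifications of $V$. Their Hessians are uniformly bounded. Since $\E\sup_{t\le T}|w_t|^2<\infty$, the local martingales in It\^o's formula for $e^{-\beta t}V_\epsilon(w_t)$ are martingales. As $\epsilon\to0$, the functions $V_\epsilon$ and $DV_\epsilon$ converge everywhere, and $D^2V_\epsilon$ converges off the origin. On $\{w=0\}$ the Hessian term vanishes, by the first assertion. Dominated convergence gives \eqref{itof}.

Finally, the function $e^{-\beta t}\E|w_t|^2$ is integrable on $[0,\infty)$. Its derivative is
\[
e^{-\beta t}\,\E\big(-\beta|w|^2+2\la w,\dot w\ra+|\zeta|^2\big),
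\]
whose $L^1$ norm is at most $C(\|\Theta\|^2+\|\partial w\|^2)$. This proves \eqref{trace}. \qed

\medskip
\emph{Proof of Lemma \ref{converse}.}
In both cases $\Gamma$ is continuous, vanishes at $\theta=0$, and is Lipschitz in $\theta$ uniformly in $a$. Inequality \eqref{E} holds with $\Gamma$ in place of $G$.

\emph{Step 1: a value function.} For $w\in\X_\beta$, predictable $a$ and $v\in\R^{n+m}$, define
\[
I(w,a)=2\|\Theta\|^2-3\kappa\|\partial w-\Gamma(a,\Theta)\|^2,\qquad S(v)=\sup\{I(w,a):w_0=v\}.
\]
By \eqref{E},
\begin{equation}\label{upper}
I(w,a)\le3\kappa|x_0|^2-\|w\|_\X^2 .
\end{equation}
Let $\tau(t)=(1-t)^+$. The choice $w=\tau v$ gives $S(v)\ge-C|v|^2$. Hence
\begin{equation}\label{Sbound}
|S(v)|\le C|v|^2,\qquad S(0,y)\le-|y|^2 .
\end{equation}
By \eqref{upper}, the supremum may also be restricted to pairs with $\|w\|_\X\le C|v|$. For such a pair, replacing $w$ by $w+\tau(v'-v)$ changes $I$ by at most $C(|v|+|v'|)|v-v'|$. Therefore
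\begin{equation}\label{Slip}
|S(v)-S(v')|\le C(|v|+|v'|)|v-v'| .
\end{equation}
If $\Gamma=G^0$, then $S$ is homogeneous of degree two.

\emph{Step 2: positivity on a graph.} Let $P\in\mathcal O$ be the matrix of Lemma \ref{riccati}. Let $v$ be a unit vector in its graph, and let $w\in\X_\beta$ solve $\partial w=K\Theta$ with $w_0=v$. By \eqref{trace}, $\|\Theta\|^2\ge c$, with $c$ independent of $v$. By dominated convergence,
\[
\liminf_{\lambda\downarrow0}\lambda^{-2}S(\lambda v)\ge\lim_{\lambda\downarrow0}\lambda^{-2}I(\lambda w,a_*)=2\|\Theta\|^2\ge2c .
\]
The functions $\lambda^{-2}S(\lambda\,\cdot)$ are equi-Lipschitz on the unit sphere, by \eqref{Slip}. Compactness gives
\begin{equation}\label{Spos}
S(v)\ge c|v|^2\qquad\text{for all sufficiently small $v$ in the graph of $P$.}
\end{equation}

\emph{Step 3: dynamic programming.} We claim that, for $w\in\X^h$ and predictable $a$,
\begin{equation}\label{dpp}
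S(w_0)\ge2\|\Theta\|_h^2-3\kappa\|\partial w-\Gamma(a,\Theta)\|_h^2+e^{-\beta h}\E S(w_h).
\end{equation}
Let $0<\epsilon<1$. Partition $\R^{n+m}$ into countably many Borel sets $O_i$ of diameter at most $\epsilon$, and pick $v_i\in O_i$. Choose pairs $(w^i,a^i)$ with
\[
w^i_0=v_i,\qquad \|w^i\|_\X\le C|v_i|,\qquad I(w^i,a^i)\ge S(v_i)-\epsilon .
\]
Realize these pairs as functionals of the increments of $(W,N)$ after $h$, which are independent of $\mathcal F_h$. On $\{w_h\in O_i\}$, extend $(w,a)$ for $t>0$ by
\[
w_{h+t}=w^i_t+\tau(t)(w_h-v_i),\qquad a_{h+t}=a^i_t .
\]
The extension lies in $\X_\beta$, because $\E|w_h|^2<\infty$. By Step 1, its payoff after $h$, conditionally on $\mathcal F_h$, is at least $e^{-\beta h}[S(w_h)-C\epsilon(1+|w_h|)]$. Take expectations and let $\epsilon\to0$ to obtain \eqref{dpp}.

\emph{Step 4: smoothing.} Let $\varrho$ be a smooth probability density on the square matrices of order $n+m$, supported within distance $\delta<1/2$ of the identity. Define
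\[
V(v)=\int S(Rv)\varrho(R)\,dR .
\]
For $v\ne0$ and small $\xi$, write $v+\xi=L_\xi v$ with $L_\xi=\mathrm{Id}+\xi v^\top/|v|^2$. A change of variables gives
\[
V(v+\xi)=\int S(Rv)\,\varrho(RL_\xi^{-1})\,|\det L_\xi|^{-(n+m)}\,dR .
\]
Differentiating at $\xi=0$ and using \eqref{Sbound}, we see that $V$ is smooth off the origin, with $|D^iV(v)|\le C_\delta|v|^{2-i}$ for $i=0,1,2$. Thus $V\in\mathcal V$, and $V$ is homogeneous whenever $S$ is.

By \eqref{Slip}, $|V(v)-S(v)|\le C\delta|v|^2$. For small $\delta$, (M2) and (M3) therefore follow from \eqref{Sbound}, \eqref{Spos} and $P\in\mathcal O$.

\emph{Step 5: the pointwise inequality.} Fix a constant $a$ and $\theta=(v,z)$ with $v\ne0$. Put $q=\Gamma(a,\theta)$ and
\[
w_t=v+t\,(q^1,-q^3)+(q^2,z)M_t .
\]
For $R$ in the support of $\varrho$, let $\Theta^R$ be the triple associated with the process $Rw$. Since $|q|\le C|\theta|$ and $\Gamma$ is Lipschitz,
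\[
|\Theta^R_t-\theta|+|\partial(Rw)_t-\Gamma(a,\Theta^R_t)|\le C\big(\delta|\theta|+|w_{t-}-v|\big).
\]
Here $C$ does not depend on $a$, $\theta$ or $\delta$. So we can fix $\delta$ small enough that, for all $a$ and $\theta$,
\[
2|\Theta^R_t|^2-3\kappa|\partial(Rw)_t-\Gamma(a,\Theta^R_t)|^2\ge|\theta|^2-C|w_{t-}-v|^2 .
\]
Apply \eqref{dpp} to $Rw$ and integrate against $\varrho$. As $\E|w_t-v|^2=O(t)$, this gives
\[
e^{-\beta h}\E V(w_h)-V(v)\le-h|\theta|^2+O(h^2).
\]
By \eqref{itof}, the left side equals $\E\int_0^he^{-\beta t}\LL V((w_t,z),q)\,dt$. As a function of $w_t$, the integrand is continuous at $v$ and has at most quadratic growth. Also $w_t\to v$ in $L^2$ as $t\to0$. Dividing by $h$ and letting $h\to0$ proves \eqref{MG}. \qed

\end{document}
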